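\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{lemmaappendix}{Lemma}
\newtheorem*{theoremappendix}{Theorem}
\newtheorem*{propositionappendix}{Proposition}

\newcommand{\G}{\mathfrak{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xh}{\hat{\mathbf{X}}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\HW}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\std}{\hat{\theta}_N}
\newcommand{\rb}{\hat{\theta}^{\mathtt{rb}}_N}

\begin{document}

\title{Symmetry-Aware Estimation Without the Rao-Blackwell Theorem}
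\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of Niepert's theorem on the running time and mean
squared error of the symmetry-aware marginal density estimator. A table of zeros
and ones is averaged by rows and by columns, and two second moments are
subtracted. No stabilizer subgroups, sufficient statistics, or variance
decompositions are needed. The proof yields the exact reduction in error and
shows that the known sufficient condition for a strict improvement is also
necessary.
\end{abstract}

\section{Introduction}

Probabilistic models in artificial intelligence are often too large for exact
inference, and their marginals have to be estimated from sample points. Many of
these models are also highly symmetric, so that a sample point carries
information about a query wherever a symmetric copy of the query occurs.
\citet{niepert2013} built an estimator on this observation. The main theorem of
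that paper (Theorem~5 there) states that the estimator can be computed in time
linear in the number of copies, that its mean squared error never exceeds that of
the standard estimator, and that the error is strictly smaller under an explicit
condition.

The original proof applies the orbit-stabilizer theorem twice, identifies a
sufficient statistic, expresses the estimator as a conditional expectation given
this statistic, and invokes the Rao-Blackwell theorem and its equality case. We
show that all of these steps can be dropped.

Suppose that we want to learn the probability $\theta$ with which a coin lands
heads. A toss reports $0$ or $1$, so its second moment is $\theta$. Any other
report $r \in [0,1]$ with mean $\theta$ has second moment at most $\theta$,
because $r^2 \leq r$, and the second moment is smaller as soon as $r$ can fall
strictly between $0$ and $1$. The toss is therefore the \emph{worst} unbiased
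report in $[0,1]$, and it does not matter how $r$ is related to it. The standard
estimator of a marginal averages such tosses, whereas the symmetry-aware
estimator averages fractions. This gives the comparison of errors. What is left
is to compute the fractions, and for that we average one table in two ways.

We prove the whole theorem in this way, from the definitions. A separate section,
on which the main proof does not depend, treats sample points taken from a Markov
chain.

\section{Background}

We fix notation, keeping close to \citet{niepert2013}.

\paragraph{Group Theory}
Let $\X$ be a finite sequence of discrete random variables with joint
distribution $P$, and let $\G$ be a group of permutations of the variables. It
acts entrywise on sequences $\A$ of variables. It also acts on joint assignments
$x$ by moving each value along with its variable. Writing $x\langle\A\rangle$ for
the values that $x$ gives to $\A$, this means
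\begin{equation}
\label{eq:action}
x^{\g}\langle\A^{\g}\rangle = x\langle\A\rangle \qquad (\g \in \G).
\end{equation}
The orbits $x^{\G} := \{x^{\g} \mid \g \in \G\}$ and
$\A^{\G} := \{\A^{\g} \mid \g \in \G\}$ are finite sets, and each $\g$ permutes
each of them. We call $\G$ an automorphism group if $P$ is constant on every
orbit of assignments.

\paragraph{Point Estimation}
The mean squared error of an estimator $\hat\theta$ of $\theta$ is
$\MSE[\hat\theta] := \E[(\hat\theta-\theta)^2]$, and its bias is
$\E[\hat\theta]-\theta$. Sample points drawn from $P$ are independent unless they
are said to come from a Markov chain. For a function $u$ of assignments we write
$\E[u] := \sum_x P(x)u(x)$. If $u$ is bounded and $\E[u]=\theta$, then the
average of $u$ over $N$ independent sample points has mean squared error
$(\E[u^2]-\theta^2)/N$, since variances add.

\paragraph{Finite Markov Chains}
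A finite chain with transition matrix $Q$ is ergodic if it is irreducible and
aperiodic; equivalently, all entries of $Q^t$ are positive for all large $t$. The
total variation distance between distributions $\mu$ and $\nu$ is
$\frac12\sum_x|\mu(x)-\nu(x)|$. The mixing time $\tau(\epsilon)$ is the first
time from which on the chain, whatever its initial state, is within distance
$\epsilon$ of its stationary distribution.

\section{Related Work}

The estimator, its closed form, and the two theorems reproved here are due to
\citet{niepert2013}. Group averaging in Monte Carlo integration is older
\citep{kong2003}. The closest later result we know is the invariance lemma of
\citet{chen2020}, which identifies an orbit average with a conditional
expectation and then splits the variance into parts within and between orbits;
see also \citet{lyle2020} and \citet{zhapa2026}. One can instead verify that
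group averaging is an orthogonal projection and apply Pythagoras' theorem, as in
\citet{nembe2026}. These arguments cover all square-integrable functions. To
obtain Niepert's theorem from them, one must still derive the closed form on
which the running time and the strictness condition rest.

Both of our ingredients are classical. Orbits cut an invariant incidence matrix
into blocks with constant row sums and constant column sums, which is the
starting point of the theory of tactical decompositions
\citep{dembowski1958,block1967}. The extremal property of the coin toss is the
inequality of \citet{bhatia2000} for the unit interval, and the same subtraction
of second moments is used for a different estimator by
\citet[Section~4.2]{solo2026}. Our contribution is the observation that these two
facts, each proved below in a few lines, suffice for the theorem. Like the
original proof, ours lists an orbit with the usual search \citep{holt2005}.

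\section{Point Estimation by Counting}

Fix an automorphism group $\G$, a subsequence $\Xh$ of $\X$, and values $\xh$. We
want to estimate $\theta := P(\Xh=\xh)$. Let
\[
f(x) := \mathbb{I}_{\{x\langle\Xh\rangle=\xh\}}, \qquad
r(s) := \frac{1}{|s^{\G}|}\sum_{x \in s^{\G}} f(x).
\]
The fraction $r(s)$ is the quantity written $P(\Xh=\xh \mid s^{\G})$ by
\citet{niepert2013}. The standard estimator and the symmetry-aware (or
Rao-Blackwell) estimator are
\[
\std := \frac1N\sum_{i=1}^N f(s_i), \qquad
\rb := \frac1N\sum_{i=1}^N r(s_i).
\]
The orbit $s^{\G}$ can be exponentially large even when the query has few copies.
The following table relates the two kinds of orbit.

\begin{definition}
Let $m := |\Xh^{\G}|$. The \emph{orbit table} of an assignment $s$ has one row
for each $x \in s^{\G}$, one column for each $\A \in \Xh^{\G}$, and entries
\[
M(x,\A) := \mathbb{I}_{\{x\langle\A\rangle=\xh\}}.
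\]
The \emph{orbit Hamming weight} $\HW(s) \in \{0,\dots,m\}$ is the sum of row $s$.
\end{definition}

Thus $r(s)$ is the average of a column and $\HW(s)/m$ is the average of a row.
Both turn out to be the average of the whole table.

\begin{lemma}
\label{lem:table}
For every assignment $s$ we have $r(s) = \HW(s)/m$.
\end{lemma}

\begin{example}
\label{ex:table}
Take three independent fair bits, the group of all their permutations, and the
query $\langle X_1,X_2\rangle=\langle 1,0\rangle$. With $ij$ standing for
$\langle X_i,X_j\rangle$, the orbit table of $s=110$ is
\[
\begin{array}{c|cccccc}
    & 12 & 13 & 21 & 23 & 31 & 32\\ \hline
110 & 0 & 1 & 0 & 1 & 0 & 0\\
101 & 1 & 0 & 0 & 0 & 0 & 1\\
011 & 0 & 0 & 1 & 0 & 1 & 0
\end{array}
\]
Each column has average $r(s)=1/3$, and each row has average $\HW(s)/m=2/6$.
\end{example}

We can now state the main theorem. As in the original bound, which does not
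involve the length of $\Xh$, each operation on a sequence of variables counts as
one step. These operations are applying a generator, looking the sequence up or
storing it, and comparing its values with $\xh$.

\begin{theorem}
\label{thm:main}
Let $\X$ be a finite sequence of discrete random variables with joint
distribution $P$, let $\G$ be an automorphism group given by a generating set
$R$, let $\Xh$ be a subsequence of $\X$, and let $m=|\Xh^{\G}|$. For $N$ sample
points drawn from $P$, the estimators of $\theta=P(\Xh=\xh)$ satisfy:
\begin{enumerate}
\item[(a)] $\rb$ is computable in worst-case time $O(|R|m+Nm)$;
\item[(b)] $\MSE[\rb] \leq \MSE[\std]$, and the difference is
\begin{equation}
\label{eq:gap}
\frac{1}{Nm^2}\sum_{s} P(s)\,\HW(s)\,\bigl(m-\HW(s)\bigr).
\end{equation}
\end{enumerate}
The inequality is strict if and only if some assignment $s$ has $P(s)>0$ and
$0<\HW(s)<m$.
\end{theorem}

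The original statement consists of (a), the inequality in (b), and the ``if''
direction. Its additional requirement $m>1$ follows from $0<\HW(s)<m$, because
$\HW(s)$ is an integer.

In Example~\ref{ex:table}, six of the eight assignments have weight $2$ and the
other two have weight $0$. The difference \eqref{eq:gap} is therefore $1/(6N)$,
and the error falls from $3/(16N)$ to $1/(48N)$.

\section{Sample Points from Markov Chains}

\citet{niepert2013} does not repeat the independence of the sample points in the
statement of the theorem. It cannot simply be omitted. Conditioning can increase
the variance of a Markov chain average \citep{geyer1995}, and so can averaging
over orbits.

\begin{example}
\label{ex:chain}
Let $P$ be uniform on two bits, let $\G$ exchange them, and let
$\theta=P(X_1=1)$. Start a chain from $P$, and in each step flip the bits
independently with probabilities $p_1=9/10$ and $p_2=1/2$. This chain is ergodic
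and stationary. For $N=2$, the sample average of bit $j$ is $1/2$ if the bit
flips and is $0$ or $1$ otherwise, so its variance is $(1-p_j)/4$. The two
averages are independent. Hence $\MSE[\std]=1/40$, whereas
$\MSE[\rb]=(1/40+1/8)/4=3/80$.
\end{example}

The comparison does hold when the chain shares the symmetries of the model. In
that case Lemma~\ref{lem:table} exhibits $\rb$ as an average of $m$ estimators
distributed like $\std$, as in the method of antithetic variates
\citep{hammersley1956}.

\begin{proposition}
\label{prop:chain}
Let $s_1,s_2,\dots$ be a finite ergodic chain started from its stationary
distribution $P$, with $Q(x^{\g},y^{\g})=Q(x,y)$ for all states $x,y$ and all
$\g\in\G$. Then $\MSE[\rb]\leq\MSE[\std]$, strictly if and only if some $s$ has
$P(s)>0$ and $0<\HW(s)<m$.
\end{proposition}

The second theorem of \citet{niepert2013} (Theorem~9 there) bounds the bias in
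terms of the \emph{quotient chain}. Its states are the orbits and its transition
probabilities are $Q'(O,O') := \sum_{y\in O'}Q(x,y)$ for $x\in O$. That theorem
presupposes that these sums do not depend on the choice of $x \in O$. This is so
when $Q$ is invariant under $\G$ \citep[cf.][]{boyd2005}, but invariance of $P$
is not enough: in Example~\ref{ex:chain}, the states $10$ and $01$ move to $00$
with probabilities $9/20$ and $1/20$. We include the result for completeness,
with a condensed form of the original argument.

\begin{theorem}
\label{thm:bias}
Suppose that a finite ergodic chain with stationary distribution $P$ has a
quotient chain on the orbits, with mixing time $\tau'$. If $\rb$ is computed from
$s_{T+1},\dots,s_{T+N}$ and $T\geq\tau'(\epsilon)$, then its bias is at most
$\epsilon$ in absolute value.
\end{theorem}

\section{Discussion}

Earlier proofs compare the two estimators through their joint distribution, by
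showing that one is a conditional expectation or a projection of the other. For a
marginal density this is unnecessary. The comparison needs only that $f$ and $r$
have the same mean, that $f$ takes values in $\{0,1\}$, and that $r$ takes values
in $[0,1]$. The resulting formula agrees with the one given by the law of total
variance, but is obtained without that law, and the equality case can be read off
term by term. The closed form needs only that $\G$ is transitive on the rows and
on the columns of the orbit table, so group elements are never counted. The
Rao-Blackwell theorem remains the appropriate tool for expectations of general
functions, which lie outside the theorem considered here.

\appendix

\section{Proof of Lemma~\ref{lem:table}}

\begin{lemmaappendix}
For every assignment $s$ we have $r(s)=\HW(s)/m$.
\end{lemmaappendix}

\begin{proof}
By \eqref{eq:action}, the orbit table of $s$ satisfies
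$M(x^{\g},\A^{\g})=M(x,\A)$. Hence every row $s^{\g}$ is a rearrangement of row
$s$, and every column $\Xh^{\g}$ is a rearrangement of column $\Xh$. The average
of all entries thus equals both the average of row $s$, which is $\HW(s)/m$, and
the average of column $\Xh$, which is $r(s)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{theoremappendix}
For $N$ sample points drawn from $P$, (a) $\rb$ is computable in worst-case time
$O(|R|m+Nm)$, and (b) $\MSE[\rb]\leq\MSE[\std]$, with difference \eqref{eq:gap}.
The inequality is strict if and only if some $s$ has $P(s)>0$ and $0<\HW(s)<m$.
\end{theoremappendix}

\begin{proof}
(a) Start a list with $\Xh$, apply each generator once to each listed sequence,
and append the images not yet listed. The final list is $\Xh^{\G}$, since the
inverse of a generator is one of its positive powers. This takes $O(|R|m)$ steps.
By Lemma~\ref{lem:table}, $\rb$ is the fraction of the $Nm$ tests
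$s_i\langle\A\rangle=\xh$, with $\A$ in the list, that succeed.

(b) On each orbit, $P$ is constant and $r$ has the same sum as $f$. Hence
$\E[r]=\E[f]=\theta$. Since $f^2=f$, we also have $\E[f^2]=\E[r]$, and so
\begin{align*}
N\bigl(\MSE[\std]-\MSE[\rb]\bigr) &= \E[f^2]-\E[r^2]\\
&= \E[r(1-r)].
\end{align*}
Substituting $r=\HW/m$ gives \eqref{eq:gap}. Every term of that sum is
non-negative, and the term of $s$ is positive exactly when $P(s)>0$ and
$0<\HW(s)<m$.
\end{proof}

\section{Proof of Proposition~\ref{prop:chain}}

\begin{propositionappendix}
For a finite ergodic chain with $\G$-invariant transition matrix, started from
its stationary distribution $P$, we have $\MSE[\rb]\leq\MSE[\std]$, strictly if
and only if some $s$ has $P(s)>0$ and $0<\HW(s)<m$.
\end{propositionappendix}

\begin{proof}
By ergodicity, the state space $\Omega$ is the support of $P$. For
$\A\in\Xh^{\G}$ let $\hat\theta_{\A} := \frac1N\sum_{i=1}^N M(s_i,\A)$. For each
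$\g$, the sequences $(s_i^{\g})_i$ and $(s_i)_i$ have the same distribution, so
by \eqref{eq:action} every $\hat\theta_{\A}$ is distributed like $\std$. By
Lemma~\ref{lem:table}, the average of the $\hat\theta_{\A}$ is $\rb$. Expanding
squares gives
\[
\frac1m\sum_{\A}(\hat\theta_{\A}-\theta)^2
= (\rb-\theta)^2+\frac1m\sum_{\A}(\hat\theta_{\A}-\rb)^2.
\]
Taking expectations proves the inequality, with equality if and only if
$\hat\theta_{\A}=\rb$ almost surely for all $\A$. This is the case if $\HW$ takes
only the values $0$ and $m$ on $\Omega$.

Conversely, assume equality and let $d := f-r$. Then $\std=\rb$, that is,
$d(s_1)+\dots+d(s_N)=0$, almost surely. By stationarity the same holds for any
$N$ consecutive sample points. Subtracting neighboring sums gives
$d(s_i)=d(s_{i+N})$, and hence $d(s_1)=d(s_{1+jN})$, almost surely for all $i$
and $j$. For large $j$, the pair $(s_1,s_{1+jN})$ takes every value in $\Omega^2$
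with positive probability, so $d$ is constant on $\Omega$. The constant is
$\E[f]-\E[r]=0$. Thus $\HW=mr=mf$ takes only the values $0$ and $m$ on $\Omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}

\begin{theoremappendix}
If the quotient chain has mixing time $\tau'$ and $\rb$ is computed from
$s_{T+1},\dots,s_{T+N}$ with $T\geq\tau'(\epsilon)$, then
$|\E[\rb]-\theta|\leq\epsilon$.
\end{theoremappendix}

\begin{proof}
It suffices to treat a fixed initial state. Let $\mu_t(O)$ be the probability
that $s_t$ lies in the orbit $O$. The definition of $Q'$ gives
$\mu_{t+1}=\mu_tQ'$ and shows that $O\mapsto P(O)$ is stationary for $Q'$. Hence
$\frac12\sum_O|\mu_t(O)-P(O)|\leq\epsilon$ for $t>T$. On each orbit $O$, the
function $r$ has a constant value $r_O$ with $|r_O-\frac12|\leq\frac12$. Since
$\E[r]=\theta$, and since $\mu_t$ and $P$ both have total mass one,
\[
\E[r(s_t)]-\theta
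=\sum_O\bigl(r_O-\tfrac12\bigr)\bigl(\mu_t(O)-P(O)\bigr),
\]
which is at most $\epsilon$ in absolute value. Averaging over $t=T+1,\dots,T+N$
gives the claim.
\end{proof}

\end{document}
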